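# Who Can Find the Big Bad Minima?

Claude

*Autonomous unpublished manuscript*

## Marginality and BBP Escape in High-Dimensional Learning

**Abstract.** Non-convex learning problems can have many deep spurious minima, and yet gradient descent does not seem to visit them. For the spiked matrix-tensor model, statistical physics offers an explanation: the descent only meets marginal states, and it leaves them when their Hessian undergoes a BBP transition. We develop a rigorous version of this theory for empirical risk minimisation on Gaussian data, at any fixed ratio of samples to dimension.

Our main theorem covers general smooth losses, including two-layer networks of fixed width. It applies to every algorithm that uses at most $\gamma N$ products with the data matrix, where $N$ is the dimension and $\gamma>0$ is a constant. Any strongly convex well found by such an algorithm solves the replica-symmetric equations. All other wells are out of reach. It follows that noisy gradient descent is either replica symmetric or marginal. For even single-index models with delocalised soft modes, we then show that the overlap on the uninformative plateau grows at the rate set by the BBP outlier.

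## 1 Introduction

Most guarantees for non-convex learning rely on the absence of spurious minima. With enough data this follows from uniform convergence [5], and the Kac-Rice method now gives precise sufficient conditions [6,7]. Recovery by full-batch descent has also been proved for particular losses when the number of samples per dimension is a large constant [8]. These results do not say what an algorithm does when spurious minima are present.

Sarao Mannelli, Biroli, Cammarota, Krzakala and Zdeborová [1] proposed an answer for the spiked matrix-tensor model, building on the theory of glassy dynamics [9]. In their picture, deep spurious minima play no role. The descent approaches *marginal* states, whose Hessian spectrum starts at zero. It finds the signal when an eigenvalue detaches from this spectrum, in a transition of Baik-Ben Arous-Péché (BBP) type [16]. They conjectured that the picture extends widely in inference and neural networks, and it has since been used heuristically for phase retrieval [2,3,4]. A related conjecture attributes marginality to the computational hardness of stable states [12].

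The closest rigorous results on marginality concern spin glasses. Sellke [10] found the threshold energy of low-temperature Langevin dynamics in pure models. Huang and Sellke [11] proved that Langevin dynamics finds no wells in dimension-free time in spherical models without a field. They also proved low-degree hardness of stable states in the Sherrington-Kirkpatrick model.

For empirical risks, Celentano, Cheng and Montanari [13] derived fixed-point equations for gradient flow, assuming that its mean-field limit converges exponentially. Vilucchio et al. [14] showed that message passing attains the replica-symmetric loss under a stability condition. Montanari and Wang [15] computed the Hessian outliers after a bounded number of gradient steps. Here we ask which minima an *arbitrary* first-order algorithm can reach, and whether the outlier really governs the escape.

**The Teacher-Student Model.** The matrix $A$ has independent rows $a_1,\dots,a_n\sim\mathcal N(0,I_N)$, with $n/N\to\alpha\in(0,\infty)$. A teacher $V\in\mathbb R^{N\times k_*}$ has orthonormal columns. Labels are drawn independently from a channel $\mathsf P(\cdot\,|\,z_i)$, where $z_i=a_iV$, and $\mathcal Y\subset\mathbb R$ is the support of their law. A student $X\in\mathbb R^{N\times k}$ has pre-activations $h_i=a_iX$ and loss

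$$
L(X)=\frac1N\sum_{i=1}^n\ell(y_i,h_i)+\frac\mu2\|X\|^2 ,\qquad \mu\ge0. \tag{1}
$$

The widths $k\ge1$ and $k_*\ge0$ are fixed. Vectors in $\mathbb R^k$ are rows, and $\|X\|$ is the Frobenius norm.

We write $W=\nabla^2\ell$, with derivatives taken in $h$. We assume that $\ell,\nabla\ell,W$ are continuous and that $\ell(y,0)$ and $\nabla\ell(y,0)$ are bounded. We also assume that $W$ is bounded and Lipschitz in $h$, uniformly in $y$. No convexity is assumed.

Let $\nu_X$ be the empirical law of $(y_i,z_i,h_i)$. The order parameters are the overlap $M_X=V^TX$ and $Q_X=X^TX-M_X^TM_X$. Laws are compared in the bounded-Lipschitz distance, and "w.h.p." means with probability tending to one as $N\to\infty$.

**Main Contributions.** Our first and main result, Theorem 1, is that every well found with at most $\gamma N$ matrix-vector products is replica symmetric. A question about a random $N$-dimensional landscape is thereby reduced to finitely many deterministic equations. The order $N$ of the budget is optimal (Remark 1). For even losses, no uninformative well away from the origin can be found.

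Our second result describes noisy gradient descent, in two steps.

(a) Up to times $o(N)$, the descent spends almost all its time at replica-symmetric or marginal points (Theorem 2).

(b) In even single-index models, the BBP outlier determines the growth of the overlap on the plateau, from order $N^{-1/2}$ to order one (Theorem 3).

Theorem 3 has hypotheses on the trajectory, which we discuss after its statement. The proofs are in the appendices.

## 2 Probing the Wells by Matrix-Vector Products

We use the query model familiar from eigenvector computation [20]. A *first-order algorithm* sees the labels and adaptively requests products $Au$ or $A^Tp$. Between requests it may use randomness and unlimited computation. We even give it $V$ and $AV$ for free. One gradient costs $2k$ products, so the class includes gradient descent, momentum, mini-batch methods and message passing.

We call $X$ an **$(\varepsilon,r,\gamma)$-well** if $\|\nabla L(X)\|\le\gamma$ and, at every point within distance $r$ of $X$, the Hessian has at most $\gamma N$ eigenvalues below $\varepsilon$. Any minimum around which $L$ is $\varepsilon$-strongly convex on a ball of radius $r$ is such a well.

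For a $k\times k$ matrix $s$, put $\Gamma=(s+W)^{-1}W$. A law $\nu$ is **stable** if there are symmetric matrices $s,B\succ0$ and a number $c>0$ with

$$
s+W(y,h)\succeq cI\ \text{ on }\mathcal Y\times\m\mathbb R^k,\qquad
s=\mu I+\alpha\mathbb E_\nu[s\Gamma],\qquad
\alpha\mathbb E_\nu[\Gamma^TB\Gamma]\prec B. \tag{2}
$$

Here $s^{-1}$ is the static susceptibility, and the last inequality is the replicon condition.

A **replica-symmetric solution** is a triple $(\nu,M,Q)$ with the following properties. First, $\nu$ satisfies (2). Second, $\nu$ is the law of $(y,z,h)$, where $(y,z)$ follows the model, $g\sim\mathcal N(0,I_k)$ is independent of it, and

$$
h=\arg\min_{h'}\Big\{\ell(y,h')+\tfrac12(h'-\omega)s(h'-\omega)^T\Big\},\qquad \omega=zM+gQ^{1/2}. \tag{3}
$$

Third,

$$
\mu M+\alpha\mathbb E_\nu[z^T\nabla\ell]=0,\qquad sQs=\alpha\mathbb E_\nu[\nabla\ell^T\nabla\ell]. \tag{4}
$$

**Theorem 1.** *Fix $R,\varepsilon,r,\delta>0$. There is $\gamma>0$ such that the following holds w.h.p. for every first-order algorithm using at most $\gamma N$ products. If its output $X$ is an $(\varepsilon,r,\gamma)$-well with $\|X\|\le R$, then $(\nu_X,M_X,Q_X)$ is within $\delta$ of a replica-symmetric solution.*

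*If $k=1$, then in addition $L(X)\le L(X')+\delta$ for every $X'$ with the same overlap and norm as $X$.*

For a single neuron, a well that has been found is therefore globally optimal at its own overlap and norm.

**Corollary 1.** *Suppose that $\ell(y,-h)=\ell(y,h)$. Then every replica-symmetric solution with $M=0$ has $Q=0$ and $h=0$.*

*Proof.* Given $y$, the vector $\nabla\ell$ is an odd function of $g$, with Jacobian $Q^{1/2}s\Gamma$. The Gaussian Poincaré inequality and (4) give $sQs\preceq\alpha\mathbb E[\Gamma^T(sQs)\Gamma]$. Iterating this inequality and using (2) gives $Q=0$. Then $h=0$ by symmetry and uniqueness in (3). ∎

**Why a well has no memory:** On the subspace explored by the algorithm, $A$ is close to $G+P$. Here $G$ is Gaussian, and $P$ is a partial isometry whose $j$-th column is chosen before the $j$-th column of $G$ is drawn. The failure of (3) and (4) is measured by a vector $\xi$ indexed by the queries, which we call the *memory*.

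Stationarity expresses each component of $\xi$ through strictly later components. Stability makes this relation a contraction while the later components are small. We can therefore erase the memory one query at a time, starting from the last. The error is reset at every step, which is why a linear number of queries can be treated.

## 3 Probing the Noisy Descent

### 3.1 Marginality

We start from $X_0$ uniform on the unit sphere and iterate

$$
X_{t+1}=X_t-\eta\nabla L(X_t)+\sigma\zeta_t , \tag{5}
$$

where the entries of $\zeta_t$ are independent $\mathcal N(0,1/N)$ variables. The step $\eta>0$ is a sufficiently small constant, and $\sigma=\sigma_N\to0$.

We assume confinement. Either $\mu>0$ and $h\cdot\nabla\ell\ge-C$, or $\alpha>1$ and $h\cdot\nabla\ell\ge c|h|^2-C$. In both cases $\langle X,\nabla L(X)\rangle\ge c'\|X\|^2-C'$ w.h.p., so the first $N$ iterates stay in a ball of fixed radius $R$.

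**Theorem 2.** *Let $T=o(N)$ and $\liminf\sigma^2T>0$. For every $\delta>0$ there is $\gamma\in(0,\delta]$ such that w.h.p. all but $\delta T$ of the times $t<T$ satisfy the following.*

1. *$\|\nabla L(X_t)\|\le\gamma$, and the Hessian at $X_t$ has at most $\delta N$ eigenvalues below $-\delta$.*
2. *Either $(\nu_{X_t},M_{X_t},Q_{X_t})$ is within $\delta$ of a replica-symmetric solution, or $X_t$ is marginal: at some point within $\delta$ of $X_t$, the Hessian has more than $\gamma N$ eigenvalues below $\delta$.*

### 3.2 Escape Rate from the BBP Outlier

Now take $k=k_*=1$. Write $v$ for the teacher, $x_t$ for the iterate, $m_t=\langle x_t,v\rangle$, $\nu_t=\nu_{x_t}$ and $w=\ell''$. Fix $s_0>\max(0,-\inf w)$ and define

$$
\Phi_\nu(s)=\mu-s+\alpha\mathbb E_\nu\frac{sw}{s+w},\qquad
e(\nu)=\max_{s\ge s_0}\Phi_\nu(s),\qquad
\Theta_\nu(s)=\alpha\mathbb E_\nu\frac{(1-z^2)w}{s+w}.
$$

The function $\Phi_\nu$ is concave. We call $\nu$ **delocalised** if $\Phi_\nu'(s_0)\ge0$. This excludes soft modes carried by individual samples, and it holds whenever $\alpha\mathbb E_\nu w^2\ge(s_0+\sup w)^2$.

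For delocalised $\nu$, the maximiser $s_*$ satisfies $\Phi'_\nu(s_*)=0$, and $e(\nu)$ is the left edge of the Hessian bulk. The BBP parameter is

$$
\theta(\nu)=\Theta_\nu(s_*). \tag{6}
$$

It is the counterpart of the ratio $Q''(0)/\sqrt{Q''(1)}$ in [1]. Outlier conditions of this form appear in [2,3,15,17].

If $\theta>1$, there is a unique $s_1>s_*$ with $\Theta_\nu(s_1)=1$, and we set $\Lambda(\nu)=\Phi_\nu(s_*)-\Phi_\nu(s_1)$. This is the distance from the outlier to the bulk. If $\theta\le1$, we set $\Lambda(\nu)=0$.

Assume that $\ell$ is even in $h$, that $\mathsf P(\cdot|z)=\mathsf P(\cdot|-z)$, and that $e\le0$ for the law of $(y,z,0)$. One example is phase retrieval with clipped intensities $y$, loss $\ell=(\sqrt{h^2+a}-\sqrt{y+a})^2$ with $a>0$, and $\mu=0$, $\alpha>1$.

**Theorem 3.** *Fix $\varsigma,C_0,\varepsilon>0$ and a deterministic $t_0=o(\log N)$, and let $\sigma^2=\varsigma/\log N$. Put*

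$$
\mathcal G_t=N^{-1/2}\prod_{i<t}\big(1+\eta\Lambda(\nu_i)\big).
$$

*There is $\delta>0$ such that w.h.p. the following hold for every $t\le C_0\log N$ for which $\nu_0,\dots,\nu_t$ are delocalised.*

(a) *$|m_t|\le N^{\varepsilon}\mathcal G_t$.*

(b) *If $\|\nabla L(x_i)\|\le\delta$ and $\Lambda(\nu_i)\ge\varepsilon$ for all $t_0\le i\le t$, then*

$$
\max_{i\le t}|m_i|\ \ge\ \min\{\delta,\ N^{-\varepsilon}\mathcal G_t\}.
$$

**Leaving the plateau:** On a plateau with $\theta\le1$, the overlap stays below $N^{-1/2+o(1)}$ for every logarithmic time. On a plateau with $\theta>1$ and gap $\Lambda$, it reaches a positive constant after about

$$
\frac{\log N}{2\log(1+\eta\Lambda)}
$$

steps. Only the distance from the outlier to the bulk enters this formula, because marginality places the edge of the bulk at zero.

Theorem 3 leaves three questions open. We do not identify the limit of $\nu_t$, so (6) is not a closed formula for a critical value of $\alpha$. Part (b) assumes that the plateau is not interrupted by a drop of the loss unrelated to the signal, and we do not exclude such drops. Finally, we make no claim about the overlap beyond logarithmic times.

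---

## A Replica Symmetry of the Wells

For an array indexed by the samples, write $[\varphi]=N^{-1}\sum_i\varphi_i$ and $\|\varphi\|^2=[|\varphi|^2]$. Adjoints refer to this inner product, so $A^*=A^T/N$. With $F_i=\nabla\ell(y_i,h_i)$ we have $\nabla L=A^*F+\mu X$. We always work on the w.h.p. event that $A$ has bounded operator norm in these norms. Constants $c,C$ may change from line to line.

### A.1 Two standard inputs

**Block Marchenko-Pastur law** ([23] for $k=1$; see [6] for general $k$). Let $W_i$ be bounded deterministic symmetric matrices whose empirical law converges. Put $H=\mu+N^{-1}\sum_iW_i\otimes a_i^Ta_i$. For $\operatorname{Im}\lambda>0$, the normalised partial trace of $(H-\lambda)^{-1}$ converges in probability to a matrix $s(\lambda)^{-1}$. This is the Stieltjes transform of a positive matrix-valued measure $\rho$ of mass $I$, and

$$
s=\mu-\lambda+\alpha\mathbb E\big[W-W(s+W)^{-1}W\big]. \tag{7}
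$$

The measure $\rho$ depends continuously on the law of $W$. We write $\rho_\nu$ when $W=W(y,h)$ under $\nu$.

**Gordon's inequality** [24]. Let $\mathsf A$ be an $n\times d$ standard Gaussian matrix and $\mathcal K\subset\mathbb R^n$ a compact set. Let $g\in\mathbb R^n$ and $g'\in\mathbb R^d$ be independent standard Gaussian vectors. In Euclidean norms,

$$
\mathbb P(\mathsf Au\in\mathcal K\text{ for some unit }u)\le2\,\mathbb P\big(\operatorname{dist}(g,\mathcal K)\le|g'|\big). \tag{8}
$$

This is the min-max comparison applied to $\min_{u,\,h\in\mathcal K}\max_{|p|=1}p\cdot(\mathsf Au-h)$.

**Lemma 1.** *Uniformly over $X$ in a fixed ball, the spectral distribution of $\nabla^2L(X)$ is w.h.p. within $o(1)$ of $k^{-1}\operatorname{tr}\rho_{\nu_X}$.*

*Proof.* Fix $X$ and condition on $y$, $AV$ and $AX$. Up to a perturbation of bounded rank, $A$ is then Gaussian and independent of the weights.

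Where $A$ has bounded norm, the normalised trace of the resolvent is $C/N$-Lipschitz in its entries. By Lipschitz extension and Gaussian concentration, a fixed deviation on this event has probability at most $e^{-cN^2}$.

Take a union bound over a net of $e^{CN}$ points. The bound $\|\nabla^2L(X)-\nabla^2L(X')\|_F\le C\sqrt N\|X-X'\|$ extends the estimate to the ball. ∎

**Regular sequences.** Each probabilistic estimate in this appendix says that an error is w.h.p. below any prescribed level once $\gamma$ is small enough. If Theorem 1 failed, we could therefore choose $\gamma\to0$, $N\to\infty$ and realisations on which all these errors vanish but the conclusion fails.

We call a sequence of realisations *regular* if these errors vanish, $\|X\|\le R$ and $\nabla L(X)\to0$. Passing to a subsequence, we assume that $(\nu_X,M_X,Q_X)\to(\nu,M,Q)$. The symbol $o(1)$ refers to this deterministic sequence.

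### A.2 A well has a stable law

**Lemma 2.** *If a regular sequence consists of $(\varepsilon,r,o(1))$-wells, then $\nu$ is stable.*

*Proof.* By Lemma 1, $\rho_\nu$ is supported in $[\varepsilon,\infty)$. Hence $s(\lambda)$ is analytic and positive definite for real $\lambda<\varepsilon$.

For non-real $\lambda$, put $B=-\operatorname{Im}s/\operatorname{Im}\lambda\succeq0$. The imaginary part of (7) reads

$$
B=I+\alpha\mathbb E_\nu[\Gamma^\dagger B\Gamma]. \tag{9}
$$

Thus $B\succeq I$ and $\alpha\mathbb E\|\Gamma\|_F^2\le\operatorname{tr}B$. As $\lambda$ approaches the real axis below $\varepsilon$, $B$ tends to $-s'(\lambda)$, which is locally bounded.

By Fatou's lemma, for $\nu$-almost every $W$ the function $\lambda\mapsto\Gamma=I-(s+W)^{-1}s$ is locally square integrable on $(-\infty,\varepsilon)$. It is meromorphic, so it has no pole there. Since $s+W\succ0$ near $-\infty$, it follows that $s(\varepsilon/2)+W\succ0$. Using $-s'\succeq I$, we obtain

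$$
s(0)+W\succeq\tfrac\varepsilon2I\qquad\nu\text{-almost everywhere.} \tag{10}
$$

Letting $\lambda\to0$ in (7) and (9) gives the last two conditions in (2), with $s=s(0)$.

It remains to extend (10) to an arbitrary $(y_0,h_0)\in\mathcal Y\times\mathbb R^k$. Fix $\beta>0$. For $b$ large, a positive fraction of the samples have $|y_i-y_0|\le\beta$ and $|h_i|\le b$. Choose $\lfloor\beta'n\rfloor$ of them, with $\beta'$ small.

By a union bound, w.h.p. every submatrix of $A$ with this many rows has smallest Euclidean singular value at least $\sqrt N/2$. So there is $X'$ with $\|X'-X\|\le C(b+|h_0|)\sqrt{\beta'}\le r$ at which all the chosen pre-activations equal $h_0$.

Let $\nu'$ be a subsequential limit of $\nu_{X'}$. The definition of a well shows that $\rho_{\nu'}$ is also supported in $[\varepsilon,\infty)$. Applying (10) to $\nu'$ gives $s_{\nu'}(0)+W(y',h_0)\succeq\frac\varepsilon2I$ for some $y'$ with $|y'-y_0|\le\beta$.

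As $\beta'\to0$, we have $\nu'\to\nu$ and hence $s_{\nu'}(0)\to s_\nu(0)$. Now let $\beta\to0$. ∎

### A.3 Triangular form of the data matrix

We use Gaussian conditioning, as in the analysis of message passing [18,19]. Let $\mathsf A$ be the restriction of $A$ to $V^\perp$. It is independent of $y$ and $Z=AV$, and it is enough to consider queries to $\mathsf A$.

At the cost of $2k$ more products, the algorithm queries the columns of its output $X$ and then those of $F$. We pad the number of queries to a deterministic $K\le\gamma N+2k$.

**Lemma 3.** *There are orthonormal vectors $u_1,\dots,u_K\in V^\perp$, arrays $p_j,G_j\in\mathbb R^n$, and a filtration $(\mathcal F_j)$ with the following properties. Write $U,P,G$ for the matrices with these columns.*

1. *The nonzero $p_j$ are orthonormal, $X=VM_X+Ux$ for some $x\in\mathbb R^{K\times k}$, and $PP^*F=F$.*
2. *The variables $y,Z,p_1,\dots,p_j,G_1,\dots,G_{j-1}$ are $\mathcal F_j$-measurable. The columns $G_j,\dots,G_K$ are independent standard Gaussian vectors, independent of $\mathcal F_j$.*
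3. *W.h.p., $\|\mathsf AU-G-P\|_{\rm op}\le C\sqrt\gamma$.*

*Proof.* If query $j$ asks for $\mathsf Au$, let $u_j$ be the normalised component of $u$ orthogonal to the earlier $u_i$. Set $p_j=0$ and $b_j=1$.

If it asks for $\mathsf A^*p$, let $p_j$ be the normalised component of $p$ orthogonal to the earlier $p_i$. Reveal $\mathsf A^*p_j$, and write its component orthogonal to the earlier $u_i$ as $b_ju_j$, with $b_j>0$.

A query with no new component is replaced by an arbitrary new direction. Let $\mathcal F_j$ contain all information so far. In both cases we then reveal $\mathsf Au_j$.

After step $j$, $\mathsf A^*$ maps $\operatorname{span}(p_1,\dots,p_j)$ into $\operatorname{span}(u_1,\dots,u_j)$. By induction, the restriction of $\mathsf A$ to the complement of the latter space is conditionally a standard Gaussian map into the complement of the former.

It follows that $Nb_j^2$ is $\chi^2_{N-k_*-j+1}$ whenever $p_j\neq0$. After adding independent Gaussian components along the $p_i$, it also follows that

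$$
\mathsf Au_j=b_jp_j+G_j-\sum_{i\le j}\langle p_i,G_j\rangle p_i ,
$$

with $G_j$ standard Gaussian and independent of $\mathcal F_j$.

The coefficients in the last sum form a triangular matrix of independent $\mathcal N(0,1/N)$ entries, with some rows deleted. Its norm is $O(\sqrt\gamma)$ w.h.p., and so is $\max_j|b_j-1|$. ∎

### A.4 Erasing the memory

**Proposition 4.** *If the limit law $\nu$ of a regular sequence is stable, then $(\nu,M,Q)$ is a replica-symmetric solution. The empirical second moments of $(z,h)$ converge as well.*

*Proof.* **Step 1: normalisation.** The substitution $X=X'B^{-1/2}$ preserves (2)–(4) and turns $\mu$ into a symmetric matrix acting on the right. We may therefore assume that

$$
\alpha\mathbb E_\nu[\Gamma^T\Gamma]\preceq qI,\qquad q<1 .
$$

Let $s'=s+\Delta$, where $\Delta$ is small and not necessarily symmetric. Define

$$
D(\Delta)=s'-\mu-\alpha\mathbb E_\nu\big[s'(s'+W)^{-1}W\big].
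$$

Then $D(0)=0$ and $D(\Delta)=\Delta-\alpha\mathbb E_\nu[\Gamma^T\Delta\Gamma]+O(\|\Delta\|^2)$. By Cauchy-Schwarz,

$$
\|D(\Delta)-\Delta\|_{\rm op}\le q\|\Delta\|_{\rm op}+C\|\Delta\|_{\rm op}^2. \tag{11}
$$

By strong monotonicity, the equation

$$
(h-\omega)s'+\nabla\ell(y,h)=\pi
$$

has a unique solution $h(\omega,\pi)$, which is Lipschitz. Put $f(\omega,\pi)=\nabla\ell(y,h(\omega,\pi))$. Its differential is

$$
df=(d\omega\,s'+d\pi)\,\Gamma,
$$

where now $\Gamma=(s'+W)^{-1}W$ is evaluated at $h(\omega,\pi)$. This matrix is bounded and Lipschitz in $(\omega,\pi)$. We apply these functions to arrays row by row.

**Step 2: the memory.** Set

$$
\omega=ZM_X+Gx,\qquad \xi=P^*F+xs,\qquad \xi'=\xi+x\Delta .
$$

Lemma 3 gives $(AX-\omega)s'+F=P\xi'+o(1)$. Hence

$$
AX=h(\omega,P\xi')+o(1),\qquad F=f(\omega,P\xi')+o(1). \tag{12}
$$

Stationarity along $U$ reads $x\mu+G^*F+P^*F=o(1)$, that is,

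$$
\xi'=x(s'-\mu)-G^*F+o(1). \tag{13}
$$

We will show that $\xi=o(1)$.

**Step 3: uniform laws of large numbers.** A subscript such as $\le j$ or $>j$ keeps the indicated rows and sets the others to zero. Let $f^j$ and $\Gamma^j$ be the values of $f$ and $\Gamma$ at $(\omega,P\xi'_{\le j})$. The following estimates hold uniformly in $j$ and $\Delta$.

- **(L1)** $(G^*f^j)_{\ge j}=x_{\ge j}\,s'[\Gamma^j]+o(1)$.
- **(L2)** If $\|\phi\|=1$ and $\phi=\phi_{>j}$, then
$$
\|(G\phi)(\Gamma^j)^T\|^2\le\operatorname{tr}\big(\phi^T\phi\,[(\Gamma^j)^T\Gamma^j]\big)+C\|x^T\phi\|+o(1).
$$
- **(L3)** If $\|\phi\|\le1$ and $\tau\in[0,1]^n$, then $\big\|\tau\,|G\phi|\big\|\le C\|\tau\|^{1/2}+o(1)$.
- **(L4)** The empirical law of $(y,z,Gx)$ converges to that of $(y,z,gQ^{1/2})$, together with the second moments of $(z,Gx)$.

To prove them, first regard $x,\xi',M_X,s',\phi$ and the normalising matrix as deterministic parameters in compact sets. Condition on $\mathcal F_j$. Then $P\xi'_{\le j}$ is fixed, while the columns $G_j,\dots,G_K$ are Gaussian.

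Gaussian integration by parts gives (L1) in expectation. It also gives (L2) in expectation: differentiating $(\Gamma^j)^T\Gamma^j$ produces a factor $x^T\phi$ times a bounded derivative. For (L3), use

$$
\big\|\tau|G\phi|\big\|\le b\|\tau\|+\big\|(|G\phi|-b)_+\big\|,
$$

note that the last term has mean at most $C/b$, and optimise over $b$. For (L4), use the ordinary law of large numbers with bounded Lipschitz and quadratic test functions.

Now pair (L1) with a unit test matrix, and split $f^j$ into its value at $G_j=\dots=G_K=0$ and a Lipschitz remainder. The first part contributes a Gaussian variable of variance $O(1/N)$. All other averages involve independent sub-exponential terms of bounded norm. A fixed deviation therefore has conditional probability at most $e^{-cN}$.

The parameters admit a net of size $e^{CK}$ at any fixed precision. Both sides of each estimate are uniformly continuous in the parameters; for (L2) this uses (L3). A union bound over the net and over $j$ completes the proof when $\gamma$ is small.

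**Step 4: one query backwards.** Put $a=\|\xi'_{>j}\|$, and write $f=f(\omega,P\xi')$. By (12), the pre-activations used in $\Gamma^j$ are within $Ca+o(1)$ of $AX$. Combining (13) with (L1) gives

$$
\xi'_{\ge j}=x_{\ge j}\big(D(\Delta)+O(a)\big)-\big(G^*(f-f^j)\big)_{\ge j}+o(1), \tag{14}
$$

where $O(a)$ is a $k\times k$ matrix. Take $\Delta=0$ and use $\|f-f^j\|\le Ca$. This yields

$$
\|\xi_{>j-1}\|\le C\|\xi_{>j}\|+o(1). \tag{15}
$$

**Step 5: resetting the error.** We claim that for a small constant $\kappa>0$, uniformly in $j\ge1$,

$$
\|\xi_{>j}\|\le\kappa^2\quad\Longrightarrow\quad\|\xi_{>j}\|=o(1). \tag{16}
$$

Estimate (L2) gives a contraction only in directions nearly orthogonal to $x$. We use $\Delta$ to remove the other directions. Choose it to minimise

$$
\|\xi_{>j}+x_{>j}\Delta\|^2+\kappa^2\|\Delta\|_{\rm op}^2 ,
$$

and put $b=\|\Delta\|_{\rm op}$. Comparison with $\Delta=0$ gives $a\le\kappa^2$ and $b\le\kappa$.

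Let $Y=-x^T\xi'_{>j}$. The optimality condition says that

$$
\langle Y,\Delta\rangle=\kappa^2b^2,\qquad\|Y\|_{\rm nuc}=\kappa^2b .
$$

Pair (14) with $\xi'_{>j}$. By (11), the first term on the right contributes at most

$$
-(1-q)\kappa^2b^2+C\kappa^2b^3+C\kappa^2ab .
$$

For the second term, write $f-f^j=(P\xi'_{>j})\bar\Gamma$, where $\bar\Gamma$ is the average of $\Gamma$ along the segment between the two arguments. Then

$$
\|\bar\Gamma_i-\Gamma^j_i\|\le C\min\{1,|(P\xi'_{>j})_i|\}.
$$

If $a=0$, then $b=0$ and there is nothing to prove. Otherwise, apply (L2) and (L3) to $\phi=\xi'_{>j}/a$:

$$
\begin{aligned}
|\langle G\xi'_{>j},f-f^j\rangle|
&\le a^2\big\|(G\phi)\bar\Gamma^T\big\|\\
&\le a^2\Big[\big(q+Ca+Cb+C\kappa^2b/a\big)^{1/2}+C\sqrt a\Big]+o(1)\\
&\le\tfrac{1+q}2a^2+C\kappa a^2+C\kappa^2ab+o(1).
\end{aligned}
$$

Adding the two contributions gives

$$
\tfrac{1-q}2\,(a^2+\kappa^2b^2)\le C\kappa\,(a^2+\kappa^2b^2)+o(1).
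$$

For small $\kappa$, both $a$ and $b$ are $o(1)$. Since $\xi_{>j}=\xi'_{>j}-x_{>j}\Delta$, this proves (16).

**Step 6: conclusion.** Start from $\xi_{>K}=0$ and apply (15) and (16) alternately. The bound in (16) is the same at every step, so $\xi=o(1)$.

Now (12) with $\Delta=0$, together with (L4), gives (3) and the convergence of second moments. Moreover, $xs=-P^*F+o(1)$ and $PP^*F=F$ imply $s\,x^Tx\,s=[F^TF]+o(1)$. This is the second equation in (4). The first is stationarity along $V$. ∎

### A.5 Proof of Theorem 1

Lemma 2 and Proposition 4 prove the first assertion.

Let $k=1$, and fix $M$, $Q>0$ and an $s>0$ satisfying the first condition in (2). Let $\mathcal M(y,\omega)$ be the minimum value in (3). For every array $h'$,

$$
\big[\ell(y,zM+\sqrt Q\,h')\big]+\tfrac{sQ}2\|h'-g\|^2\ge\big[\mathcal M(y,zM+\sqrt Q\,g)\big].
$$

Condition on $(y,z)$, and apply (8) to a sublevel set of the first term, intersected with a large ball. W.h.p., every $X'$ with order parameters $(M,Q)$ then satisfies

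$$
[\ell(y,AX')]\ge\alpha\mathbb E\mathcal M-\tfrac{sQ}2-o(1).
$$

We include these estimates, for rational parameters, in the definition of a regular sequence. By continuity they extend to the limiting parameters.

At a replica-symmetric solution, $\alpha\mathbb E(h-\omega)^2=Q$ by (4). The lower bound therefore equals $\alpha\mathbb E_\nu\ell$, which is the limit of $[\ell(y,AX)]$. ∎

## B Marginality of the Descent

We prove Theorem 2. The descent inequality and Gaussian tail bounds give, w.h.p. for all $t<T$,

$$
L(X_{t+1})\le L(X_t)-\tfrac\eta4\|\nabla L(X_t)\|^2+C\sigma^2 .
$$

The loss is bounded on the ball of radius $R$, and $\sigma^2T$ is bounded below. Hence

$$
\sum_{t<T}\|\nabla L(X_t)\|^2\le C\sigma^2T,\qquad\sum_{t<T}\|X_{t+1}-X_t\|\le C\sigma T. \tag{17}
$$

The gradient is thus $o(1)$ at all but $o(T)$ times. Assertion 2 follows by applying Theorem 1, with $\varepsilon=r=\delta$, to the algorithm that outputs a uniformly random iterate.

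For the Hessian bound we couple two trajectories, as in [21]; see also [10]. Call a time $t$ *calm* if

$$
\max_{i\le\tau}\|X_{t+i}-X_t\|\le b\tau\sigma .
$$

By (17), we can fix $b$ so that at most $\delta T/4+\tau$ times are not calm, whatever the constant $\tau$. Then fix $\tau$ with $\sqrt\delta(1+\eta\delta)^{\tau-1}>3b\tau$.

Condition on the past, and suppose that $H=\nabla^2L(X_t)$ has more than $\delta N$ eigenvalues below $-\delta$. Run a second trajectory in which only $\zeta_t$ is resampled. Let $d_i$ be the difference of the two trajectories after $i$ steps, and put $\hat d_i=(1-\eta H)^{i-1}d_1$.

The vector $d_1$ is an isotropic Gaussian. With conditional probability $1-o(1)$, we therefore have

$$
\|\hat d_\tau\|\ge3b\tau\sigma,\qquad\big[|A\hat d_i|^4\big]^{1/4}\le\sigma^{3/4}\quad(i\le\tau).
$$

The second bound is Markov's inequality, since each row of $A\hat d_i$ has variance $O(\sigma^2)$.

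We have $d_{i+1}=(1-\eta\bar H_i)d_i$, where $\bar H_i$ is the Hessian averaged between the trajectories. Suppose that both are calm. The weights of $\bar H_i$ and $H$ then differ by $O(\sigma)$ in $L^2$, and hence by $O(\sqrt\sigma)$ in $L^4$. Hölder's inequality gives $\|(\bar H_i-H)\hat d_i\|=O(\sigma^{5/4})$.

It follows that $d_\tau=\hat d_\tau+o(\sigma)$, which contradicts $\|d_\tau\|\le2b\tau\sigma$. So both trajectories are calm with conditional probability $o(1)$. By Jensen's inequality over the later noise, the same holds for one trajectory. The expected number of calm times with such a Hessian is therefore $o(T)$. ∎

## C The Escape Rate

We prove Theorem 3. By the symmetry of the channel, the signs of the $z_i$ are independent and uniform given $(y,|z|,\mathsf A)$. W.h.p., $\max_i|z_i|\le\log N$ and the empirical fourth moment of $z$ is at most $4$. The symbol $\tilde O$ hides powers of $\log N$.

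For weights $\bar w$ with values in $[\inf w,\sup w]$, put $H[\bar w]=\mu+A^*\bar wA$. We take $\eta$ so small that $\eta\|H[\bar w]\|_{\rm op}\le\frac12$. A *null point* is a vector $u\perp v$ of norm at most $R+1$. Its weights $w(u)$ do not depend on the signs.

### C.1 The Hessian near a null point

Let $\nu$ be delocalised. By (7), $s(\lambda)$ is the inverse of $\Phi_\nu$ restricted to $(s_*,\infty)$. It is analytic for $\lambda<e(\nu)$ and singular at $e(\nu)$. Thus $e(\nu)$ is the left edge of $\rho_\nu$.

Let $\varpi_\nu$ be the probability measure whose Stieltjes transform is the reciprocal of

$$
\mu-\lambda+\alpha\mathbb E_\nu\frac{z^2s(\lambda)w}{s(\lambda)+w}=s(\lambda)\big(1-\Theta_\nu(s(\lambda))\big). \tag{18}
$$

The left side is strictly decreasing for $\lambda<e$. Below $e$, the measure $\varpi_\nu$ therefore has no mass if $\theta\le1$, and a single atom at $e-\Lambda$ if $\theta>1$.

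The quantities $e$, $\Lambda$ and $\varpi$ depend continuously on the law of $(z,w)$. These laws range over a compact set, because $w$ is bounded and $\mathbb Ez^4\le4$.

**Lemma 5.** *For each $\beta>0$ there are constants $\beta'>0$ and $J$ such that w.h.p. every null point $u$ has an orthogonal projection $\Pi_u$ with the following properties. It has rank at most $J$ and range in $v^\perp$, it is determined by $(u,y,\mathsf A)$, and*

$$
H[\bar w]\succeq e(\nu_u)-\beta\quad\text{on }v^\perp\cap\ker\Pi_u,\qquad\text{whenever }\|\bar w-w(u)\|\le\beta' .
$$

*Proof.* By continuity, it is enough to treat a net of $e^{CN}$ points. Fix one of them, condition on $(y,\mathsf Au)$, and work in $\{u,v\}^\perp$.

Put $\mathcal Q(h)=\mu+\min_{\bar w}[\bar wh^2]$, where $\bar w$ ranges over the allowed weights. Let $s\ge s_0$ attain $e=e(\nu_u)$. For small $\beta'$ and a Gaussian array $g$, w.h.p. every $h$ satisfies

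$$
\mathcal Q(h)+s\|h-g\|^2\ge\mu+\min_{\bar w}\Big[\frac{s\bar w}{s+\bar w}g^2\Big]\ge e+s-\frac\beta4 .
$$

By (8), w.h.p. $\mathcal Q(\mathsf Au')\ge e-\beta/2$ for all unit vectors $u'$.

We strengthen this by the multi-sampling idea of [22]. The minimum of $J^{-1}\sum_l\mathcal Q(\mathsf Au_l)$ over orthonormal $J$-tuples is $C/\sqrt{JN}$-Lipschitz in the entries of $\mathsf A$, on the event that $\mathsf A$ has bounded norm. On that event, it falls below $e-\beta$ with probability at most $e^{-c\beta^2JN}$. For large $J$ this beats the size of the net.

A maximal orthonormal family with $\mathcal Q(\mathsf Au_l)<e-\beta$ thus has fewer than $J$ members. Let $\Pi_u$ project onto their span together with $u$. ∎

**Lemma 6.** *Let $\mathcal L$ be a list of at most $\exp(\log^3N)$ null points, chosen independently of the signs. After decreasing $\beta'$, the following hold w.h.p. for all $u\in\mathcal L$, all $\|\bar w-w(u)\|\le\beta'$ and all $i\le1/\beta$.*

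1. *The vectors $H[\bar w]^iv$ and $(\Pi_u^\perp H[\bar w]\Pi_u^\perp)^iv$ are within $\beta$ of $H[w(u)]^iv$.*
2. *The number $\langle v,H[w(u)]^iv\rangle$ is within $\beta$ of the $i$-th moment of $\varpi_{\nu_u}$.*

*Proof.* Write $w=w(u)$, $H=H[w]$ and $H^0=\mu+\mathsf A^*w\mathsf A$. The vector $H^iv$ is a combination, with bounded coefficients, of $v$ and the vectors $(H^0)^l\mathsf A^*wz$ for $l<i$. These vectors are linear in the signs. By Hoeffding's inequality, their $\Pi_u$-components are $\tilde O(N^{-1/2})$, uniformly over the list.

Their images under $A$ have the form $Bz$, with $B$ bounded and independent of the signs. The Schur test gives

$$
\mathbb E[(Bz)^4]\le3\|B\|_{\rm op}^4[z^4].
$$

Convex concentration for independent signs then yields $\|(|Bz|-b)_+\|\le C/b+o(1)$, uniformly over the list. Hence $\|(\bar w-w)AH^iv\|\le C(b\beta'+1/b)+o(1)$. Assertion 1 follows by induction on $i$.

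For assertion 2, the Schur complement formula gives

$$
\langle v,(H-\lambda)^{-1}v\rangle^{-1}=\mu-\lambda+\langle z,\Xi z\rangle,\qquad\Xi=w-w\mathsf A(H^0-\lambda)^{-1}\mathsf A^*w .
$$

By the Hanson-Wright inequality, $\langle z,\Xi z\rangle=N^{-1}\sum_iz_i^2\Xi_{ii}+o(1)$, uniformly over the list.

If $\mathsf A$ is independent of $w$, the Sherman-Morrison formula and (7) give $\Xi_{ii}=sw_i/(s+w_i)+o(1)$ in probability. Since $[z^4]$ is bounded, the weighted trace is $C/N$-Lipschitz in $\mathsf A$. The argument of Lemma 1 therefore makes its limit uniform in $u$. This gives (18), and convergence of moments follows because the supports are bounded. ∎

We record the consequences. Let $x$ be close to some $u\in\mathcal L$ and have a delocalised law, with parameters $e$ and $\Lambda$. Put

$$
S=\Pi_u^\perp(1-\eta H[\bar w])\Pi_u^\perp\succeq0 .
$$

Given $\varepsilon_1>0$, the following hold once $\beta$, $\beta'$ and $\|x-u\|$ are small enough.

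- **(S1)** The largest eigenvalue of $S$ is at most $1-\eta e+\eta\Lambda+\varepsilon_1$. The second is at most $1-\eta e+\varepsilon_1$.
- **(S2)** If $\Lambda\ge\varepsilon$, the largest eigenvalue is within $\varepsilon_1$ of $1-\eta e+\eta\Lambda$. Its unit eigenvector $\phi$ satisfies $\langle\phi,v\rangle\ge c_1(\varepsilon)>0$. It changes by at most $\varepsilon_1$ between two sufficiently close triples $(u,x,\bar w)$.

The bound on the second eigenvalue is Lemma 5 with interlacing. By the same lemma, an eigenvector of the compressed Hessian with eigenvalue below $e-\beta-b$ has overlap at least $cb$ with $v$. Such an eigenvalue is therefore visible in the spectral measure of $v$. That measure is close to $\varpi_{\nu_x}$ by Lemma 6, which gives the remaining eigenvalue and overlap claims.

Finally, in (S2), $\phi$ is approximated by a polynomial of bounded degree in $S$ applied to $v$. Lemma 6(1) then gives its continuity.

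### C.2 A reference trajectory and the upper bound

Uninformative outliers can amplify small errors quickly. We remove them by correcting a reference trajectory along the ranges of the $\Pi_u$. The corrections carry so little information that Lemma 6 still applies.

Start from $u_0=\tilde u_0=x_0-m_0v$. Given $u_t$, let $\tilde u_{t+1}$ be the projection onto $v^\perp$ of $u_t-\eta\nabla L(u_t)+\sigma\zeta_t$. Write $\Pi_t=\Pi_{\tilde u_t}$, and set

$$
u_{t+1}=\tilde u_{t+1}+\operatorname{round}\big((1-\Pi_{t+1}^\perp\Pi_t^\perp)(x_{t+1}-\tilde u_{t+1})\big).
$$

The correction lies in the sum of the ranges of $\Pi_t$ and $\Pi_{t+1}$. It is rounded to a grid of mesh $1/N$ in that space. We continue as long as $d_t=x_t-u_t$ is below a small constant.

Up to time $T=C_0\log N$ there are at most $(CN)^{2JT}$ possible reference paths. The collection of all of them is independent of the signs, and we let $\mathcal L$ contain all their points.

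The forcing along $v$ is

$$
\iota_t=-\eta\langle z,\ell'(y,\mathsf Au_t)\rangle+\sigma\langle\zeta_t,v\rangle .
$$

It is $\tilde O(N^{-1/2})$, by Hoeffding's inequality and a union bound over $\mathcal L$. Consequently

$$
d_{t+1}=\Pi_{t+1}^\perp S_td_t+\tilde O(N^{-1/2}),\qquad\langle d_t,v\rangle=m_t, \tag{19}
$$

where $S_t$ uses $\Pi_t$ and the weights averaged between $u_t$ and $x_t$.

Write $e_t=e(\nu_t)$ and $\Lambda_t=\Lambda(\nu_t)$. By compactness, a delocalised law with $e\le-b$ has spectral mass at least $c(b)$ below $-b/2$. Theorem 2 and Lemma 1 therefore give

$$
\sum_{t<T,\ \nu_t\text{ delocalised}}(-e_t)_+=o(\log N). \tag{20}
$$

Now combine (S1), (19) and (20), with $\varepsilon_1$ small in terms of $\varepsilon/C_0$. By induction, $\|d_t\|\le N^{\varepsilon/2}\mathcal G_t$ as long as this bound is below a small constant. After that, $N^\varepsilon\mathcal G_t>R$, because $\mathcal G_t$ is nondecreasing. This proves (a).

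### C.3 The lower bound

Assume the hypotheses of (b), and assume that $|m_i|\le\delta$ for all $i\le t$. The constant $\delta$ is chosen last.

**No gap.** If $\delta$ is small, then w.h.p. $e_i\le\varepsilon_1$ throughout $[t_0,t]$. Otherwise, outputting the first offending iterate would produce a regular sequence with $M=0$ and $e(\nu)\ge\varepsilon_1$.

The concave function $\Phi_\nu$ would then have a zero $s>s_0$ with $\Phi_\nu'(s)<0$, so $\nu$ would be stable. Proposition 4 and Corollary 1 would give $h=0$. This contradicts the assumption that $e\le0$ at the origin.

**An invariant cone.** Consecutive iterates differ by at most $\eta\delta+o(1)$, so (S2) applies. Put $a_i=\langle\phi_i,d_i\rangle$ and $b_i=\|d_i-a_i\phi_i\|$. Whenever the forcing in (19) is at most $\varepsilon_1\|d_i\|$, we have

$$
\begin{aligned}
|a_{i+1}-(1-\eta e_i+\eta\Lambda_i)a_i|&\le C\varepsilon_1\|d_i\|,\\
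b_{i+1}&\le(1-\eta e_i)b_i+C\varepsilon_1\|d_i\|.
\end{aligned} \tag{21}
$$

Fix $\kappa$ much smaller than $c_1$ and $\eta\varepsilon$, and then take $\varepsilon_1$ much smaller still. Inside the cone $|a_i|\ge\kappa\|d_i\|$, these inequalities give

$$
\frac{b_{i+1}}{|a_{i+1}|}\le\Big(1-\frac{\eta\varepsilon}4\Big)\frac{b_i}{|a_i|}+\frac{C\varepsilon_1}\kappa,\qquad
|a_{i+1}|\ge\Big(1+\eta\Lambda_i-\frac{C\varepsilon_1}\kappa\Big)|a_i| . \tag{22}
$$

The cone is therefore invariant. After a bounded number of steps inside it, $|\langle d_i,v\rangle|\ge c_1\|d_i\|/2$.

**A seed.** Let $t_1=t_0+\lfloor c\log N\rfloor$, where $c\le\varepsilon/2$ is a small constant. For $t\le t_1+O(1)$, claim (b) follows from the w.h.p. bound $|m_0|\ge N^{-1/2-\varepsilon/2}$. We may thus suppose that the plateau extends beyond $t_1$.

Let $u_i^0$ be the reference trajectory with no corrections, and add its points to $\mathcal L$. Put $H_i=\nabla^2L(u_i^0)$, and let $\iota_i^0$ be the corresponding forcing. Define

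$$
\hat d_0=m_0v,\quad\hat d_{i+1}=(1-\eta H_i)\hat d_i+\iota_i^0v;\qquad
\psi_{t_0+1}=v,\quad\psi_{i+1}=(1-\eta H_i)\psi_i .
$$

The component of $\psi_i$ orthogonal to $v$ is a sum of terms $B\mathsf A^*w(u_l^0)z$, with coefficients $-\eta\langle\psi_l,v\rangle$. Each $B$ is independent of the signs and has norm at most $2^i$. The same representation holds for $\hat d_i$. Hoeffding's inequality gives, for $i,l\le t_1$,

$$
\|A\hat d_i\|_\infty+\|\Pi_{u_l^0}\psi_i\|\le4^i\,\tilde O(N^{-1/2}). \tag{23}
$$

The remainder $r_i=x_i-u_i^0-\hat d_i$ satisfies $\|r_{i+1}\|\le2\|r_i\|+C\|A\hat d_i\|_\infty^2$. Hence $\|r_i\|\le N^{-3/4}$ for $i\le t_1$, if $c$ is small.

Since $\|\psi_i\|\ge2^{-i}$, the projections in (23) are negligible relative to $\psi_i$. So $\psi_i$ also obeys (21), with the operators $S$ taken along $u^0$. It starts in the cone, because $\langle\phi,v\rangle\ge c_1$. By (22),

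$$
|\langle\psi_{t_1},v\rangle|\ge N^{3c'},\qquad c'=c\eta\varepsilon/10 .
$$

The number $\langle\hat d_{t_1},v\rangle$ is affine in the independent Gaussian variable $\langle\zeta_{t_0},v\rangle$, with slope $\sigma\langle\psi_{t_1},v\rangle$. Condition on all other randomness. Gaussian anti-concentration shows that w.h.p.

$$
|\langle\hat d_{t_1},v\rangle|\ge N^{-1/2-c'/2}\,|\langle\psi_{t_1},v\rangle| .
$$

Under the hypotheses of (b), it follows that $\|d_{t_1}\|\ge|m_{t_1}|\ge N^{-1/2+2c'}$.

**Conclusion.** Suppose that $d_i$ lay outside the cone at every time in $[t_0,t_1]$ with $\|d_i\|\ge N^{-1/2+c'}$. At those times its norm would grow by a factor of at most $1+\eta(-e_i)_++C(\kappa+\varepsilon_1)$. Since $\|d_{t_0}\|\le N^{-1/2+o(1)}$, (20) would give

$$
\|d_{t_1}\|\le N^{-1/2+c'+Cc(\kappa+\varepsilon_1)+o(1)} .
$$

This contradicts the seed estimate.

So $d_i$ enters the cone by time $t_1$, at a size that dominates the forcing. From then on (22) applies. The assumption $|m_i|\le\delta$ gives $\|d_i\|\le2\delta/c_1$, so the reference construction remains valid.

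The factors of $\mathcal G_t$ before entry contribute at most $N^{\varepsilon/2}$. The accumulated error in (22) is at most $N^{\varepsilon/4}$ when $\varepsilon_1$ is small. Therefore $|m_t|\ge N^{-\varepsilon}\mathcal G_t$, which proves (b). ∎

**Remark 1 (wells that exist but cannot be found).** Take $k=1$, no teacher, independent uniform labels $y_i=\pm1$, and $\ell=y\cos h$.

If $\|x\pm x'\|\ge1$, then $\sum_i(\cos a_ix-\cos a_ix')^2\ge cn$ with probability at least $1-e^{-cn}$, for a universal $c>0$. A ball of radius $R_1(\alpha)$ contains $e^{cn/4}$ points separated in this way, and w.h.p. the inequality holds for all their pairs.

Sudakov minoration for Bernoulli processes [25] states that $K$ points of $[-1,1]^n$ at mutual Euclidean distance at least $d$ have expected supremum at least $c\min\{d\sqrt{\log K},d^2\}$. Together with bounded differences, it yields w.h.p. a point in the ball with $[\ell]\le-2c_2\alpha$, for a universal $c_2>0$.

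For small $\mu>0$, the global minimiser therefore has bounded norm and $[w]=-[\ell]\ge c_2\alpha$. Take $s_0=2$ and $s=1+\sqrt\alpha$. Then $e\ge c_2\alpha-2\sqrt\alpha-1-o(1)$, which exceeds $2$ for large $\alpha$.

By Lemma 5, whose proof does not use the teacher, the minimiser is a $(1,r,\gamma)$-well for some $r>0$ and every $\gamma>0$. It lies away from the origin. By Theorem 1 and Corollary 1, it cannot be found with $\gamma N$ products when $\gamma$ is small. With $N$ products an algorithm learns $A$ and can find it. The linear budget in Theorem 1 is thus optimal up to its constant.
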